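# Off-Policy Confidence Interval Estimation When the Behavior Agent Foresees the Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for a policy's value in a confounded Markov decision process with mediators, when the agent who generated the data saw the unmeasured confounders $L$ steps in advance. The confounders are independent over time, but foresight confounds the state and invalidates the one-step front-door formula. We construct valid intervals and prove that their lengths have the optimal rate. Suppose $n$ transitions are recorded on long trajectories, and the mediator distribution does not vary with the state. There is then a sharp threshold at $L=(\log n)/C_1$, where $C_1$ is the Chernoff information between the mediator distributions of the different actions. Below it, the minimax length is polynomial in $n$, and we find the exact exponent. Above it, the minimax length is of exact order $1/\log n$, even if the agent sees the entire future.

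*Keywords:* Off-Policy Evaluation; Unmeasured Confounders; Front-Door Adjustment; Anticipation; Minimax Rates.

## 1 Introduction

Off-policy evaluation (OPE) uses trajectories logged under one decision rule to learn the cumulative reward of another. The Markov property makes this feasible in infinite horizons, because $N$ trajectories of length $T$ supply $n=NT$ draws from one transition kernel. Shi et al. (2024) showed that this survives unmeasured confounding under two conditions. The action must affect the system only through an observed mediator, as in the front-door criterion (Pearl, 2009), and the confounders must be memoryless. They derived an efficient estimator and a confidence interval (CI).

Their leading example is ride-hailing. Human operators respond to unrecorded storms, games and concerts, and the mediator is the discount that is finally applied. However, storms are forecast and concerts are scheduled. An operator who knows of tonight's concert acts this afternoon, so tonight's *state* is already correlated with tonight's confounder. This happens even when the confounders are independent over time. We ask how much foresight the front door can withstand.

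Three lines of work are related. The first allows hidden variables with memory.

- Kausik et al. (2022) prove impossibility results when there are no mediators.
- The longitudinal front-door estimators of Breum et al. (2025) allow general confounding, but use many independent trajectories with a fixed horizon.
- Hu and Wager (2023) obtain polynomial minimax rates in partially observed processes with unconfounded actions. Their exponent depends on the overlap with the target policy and on a contraction rate for the hidden chain. No such rate is available under unlimited foresight.
- Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds in finite horizons under history-dependent logging.

The second line studies planning and learning with lookahead (Merlis, 2024, 2026; Pla et al., 2026). Our model of foresight is the one used there, and Merlis (2026) points out that lookahead distorts the law of the outcomes at visited states. In those papers the learner sees the lookahead, whereas our analyst does not. The third line is in econometrics, where anticipation is a known obstacle to identification (Abbring and van den Berg, 2003; Leeper et al., 2013). We know of no earlier rate of estimation for OPE under unrecorded foresight.

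This paper has three main results. First, finite foresight can be removed exactly by reweighting the recent mediators. The best reference distribution is the Rényi center of the mediator distributions, and has nothing to do with the target policy. Second, a different CI has length $O(1/\min(T,\log n))$ under unlimited foresight. It rests on a lemma showing that a clairvoyant agent has only limited power to steer a finite system through a noisy mediator. Third, we prove matching lower bounds. They show that an agent with logarithmic foresight can bias the data and still make them look independent and unconfounded.

Section 2 gives the model and Section 3 the two intervals. Section 4 states the guarantees, Section 5 evaluates them in an example, and Section 6 lists what remains open. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Data Generating Process

The state, action and mediator spaces $\mathcal S,\mathcal A,\mathcal M$ are finite, with $d=|\mathcal S|\ge2$ and $|\mathcal M|\ge2$. Rewards take the values $\pm1$. A reward $R\in[-1,1]$ can be replaced by a random sign with mean $R/2$, which only halves the value. Write $Y_t=(S_{t+1},R_t)$.

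A trajectory begins at a fixed, unknown time $-t_0\le0$, in a state independent of the confounder sequence $\mathbf U=(U_t)_t$. Let $H_t$ be the history of states, actions, mediators and rewards up to and including $S_t$.

**Assumption 1.** The $U_t$ are i.i.d., and $Y_t=f(S_t,M_t,U_t)$ for an unknown function $f$. The kernel
$$P(y|m,s)=\mathbb P\{f(s,m,U_0)=y\}$$
is bounded below by a known constant $c_0\in(0,1/(4d)]$.

**Assumption 2.** Given $(\mathbf U,H_t,A_t)$, the mediator $M_t$ has law $p_m(\cdot|A_t,S_t)$. The function $p_m$ is known, and its smallest value is $e^{-G}>0$.

**Assumption 3.** The law of $A_t$ given $(\mathbf U,H_t)$ depends on $\mathbf U$ only through $\{U_j:j\le t+L\}$.

We call $L\in\{0,1,\dots,\infty\}$ the *foresight*, and write $\mathcal P_L$ for the class of models satisfying these assumptions. The behavior policy is unknown and may vary with time. The agent may also remember private coin tosses, since integrating them out preserves Assumption 3.

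The class $\mathcal P_0$ contains the finite models of Shi et al. (2024) that satisfy our positivity conditions. To see this, absorb all the noise of the environment into $U_t$.

### 2.2 Problem Formulation

We observe $N\ge1$ independent trajectories at times $0\le t<T$, and set $n=NT\ge2$. The agent may have been active before recording began.

Fix a stationary target policy $\pi$, a discount factor $\gamma\in[0,1)$ and an initial law $\nu$. The value $\eta^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^tR_t$ refers to a fresh run from $\nu$. Since $\pi$ uses only the current state, this run is a Markov chain with one-step law
$$\sum_{a,m}\pi(a|s)\,p_m(m|a,s)\,P(y|m,s).$$
Thus $\eta^\pi=\eta^\pi(P)$ is the same function of $P$ for every $L$. Subtracting two Bellman equations gives
$$|\eta^\pi(P)-\eta^\pi(P')|\le(1-\gamma)^{-2}\max_{m,s}\|P(\cdot|m,s)-P'(\cdot|m,s)\|_1.\tag{1}$$

Fix $\alpha\in(0,1/4]$. A CI is *honest* over $\mathcal P_L$ if it covers $\eta^\pi$ with probability at least $1-\alpha$ under every model in $\mathcal P_L$. Our object is the minimax length
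$$\ell^*(N,T,L)=\inf_{\text{honest CI}}\ \sup_{\mathcal P_L}\ \mathbb E\,|\mathrm{CI}|.$$

## 3 Off-Policy Confidence Interval Estimation

We begin with an example in which the usual adjustment fails. We then identify $P$ under finite foresight and construct the two intervals.

### 3.1 The Challenge with Foresight

Let $\mathcal S=\mathcal A=\mathcal M=\{\pm1\}$ and $M_t=A_t\epsilon_t$, where the $\epsilon_t$ are independent signs with mean $\vartheta\in(0,1)$. Let $U_t=(\sigma_t,\xi_t)$ consist of two independent fair signs, and set
$$S_{t+1}=\sigma_tM_t,\qquad R_t=\xi_tS_t.$$
The kernel $P$ is uniform, so every policy has value zero.

Suppose the agent looks one step ahead and plays $A_t=\sigma_t\xi_{t+1}$. After the first step, $S_t=\xi_t\epsilon_{t-1}$ and $R_t=\epsilon_{t-1}$. Hence $R_t$ has mean $\vartheta$ and is independent of $(S_t,A_t,M_t)$. The formula in Theorem 1 of Shi et al. (2024) therefore returns $\vartheta/(1-\gamma)$ for every policy.

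### 3.2 Identification under Finite Foresight

For any conditional mass function $q(m|s)$, define
$$W_t=\prod_{j=t-L-1}^{t-1}\frac{q(M_j|S_j)}{p_m(M_j|A_j,S_j)},\qquad F_t(s,m,y)=\frac{\mathbb I(S_t=s,M_t=m,Y_t=y)}{p_m(m|A_t,s)}.$$

**Theorem 1 (Identification).** *Suppose Assumptions 1–3 hold with $L<\infty$. For every $q$ and every $t\ge L+1$,*
$$P(y|m,s)=\frac{\mathbb E\{W_tF_t(s,m,y)\}}{\sum_{y'}\mathbb E\{W_tF_t(s,m,y')\}}.$$

The weight $W_t$ is a partial-history weight in the sense of Hu and Wager (2023). Their weights reproduce the target policy and leave a mixing bias. Ours only need to cut the link between the agent's knowledge and the state. They leave no bias, and $q$ can be chosen freely.

### 3.3 An Interval for Finite Foresight

For $\beta\in(0,1]$, let $D_{1+\beta}(q\|p)=\beta^{-1}\log\sum_mq(m)^{1+\beta}p(m)^{-\beta}$ be the Rényi divergence. Let $D_1$ be the Kullback–Leibler divergence. Define
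$$C_{1+\beta}(s)=\min_q\max_aD_{1+\beta}\{q\,\|\,p_m(\cdot|a,s)\},\qquad0\le\beta\le1.\tag{2}$$
This is the left divergence radius of the mediator distributions (Ji et al., 2024). The quantity $C_1(s)$ is their multivariate Chernoff information, also called the umlaut information of the channel (Girardi et al., 2025).

Let $\overline C_{1+\beta}$ and $\underline C_{1+\beta}$ be the maximum and minimum of (2) over $s$. Put
$$\overline\Delta=\min_{0\le\beta\le1}\left\{\frac{\exp(L\overline C_{1+\beta})}{n}\right\}^{\beta/(1+\beta)},\tag{3}$$
and define $\underline\Delta$ likewise from $\underline C_{1+\beta}$. The two agree when $p_m$ does not depend on the state.

The estimator is computed in three steps.

1. Take $\beta$ attaining (3) and $q(\cdot|s)$ attaining (2). Define $\tau$ by $\tau^{1+\beta}=n\exp\{\beta(L+1)\overline C_{1+\beta}\}$.
2. Let $\widehat F(s,m,y)$ be the average of $\min(W_t,\tau)F_t(s,m,y)$ over all trajectories and all $L+1\le t<T$.
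3. Normalize $\widehat F$ over $y$ to get $\widehat P$, using the uniform law if the sum is zero. Set $\widehat\eta=\eta^\pi(\widehat P)$.

The truncation is the standard one for variables with $1+\beta$ moments (Bubeck et al., 2013). Theorem 2 gives the width of the CI around $\widehat\eta$.

### 3.4 An Interval for Unlimited Foresight

When $L=\infty$, no window is long enough to deconfound the state. We instead use the frequencies of whole paths.

A path of length $k$ is a sequence $\omega=(s_0,m_0,y_0,\dots,m_{k-1},y_{k-1})$ with $y_j=(s_{j+1},r_j)$. Write $P(\omega)=\prod_jP(y_j|m_j,s_j)$ and
$$X_t(\omega)=\frac{\mathbb I\{(S_t,M_t,Y_t,\dots,M_{t+k-1},Y_{t+k-1})=\omega\}}{\prod_{j=t}^{t+k-1}p_m(M_j|A_j,S_j)}.$$
Let $\widehat p(\omega)$ be the average of $X_t(\omega)$ over all trajectories and all $1\le t\le T-k$.

We will show that foresight distorts $\widehat p(\omega)$ by at most a constant factor, uniformly in $k$. In contrast, an error in the kernel compounds exponentially along some path. Accordingly, let $k$ be the largest multiple of three not exceeding $\min(T/2,c_1\log n)$, and define
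$$\widehat{\mathcal K}=\{\text{kernels }P'\ge c_0:\ c_2P'(\omega)\le\widehat p(\omega)\le2P'(\omega)\text{ for all }\omega\}.$$
The constants $c_1,c_2>0$ depend only on $(d,|\mathcal M|,G,c_0)$ and are fixed in Appendix A.4.

The *path interval* is the convex hull of $\{\eta^\pi(P'):P'\in\widehat{\mathcal K}\}$. If $k=0$, we report the whole range of possible values.

## 4 Statistical Guarantees

We first bound the lengths of the two intervals and then show that the bounds cannot be substantially improved. Throughout, $K$ denotes positive constants that depend only on $(d,p_m,c_0,\gamma,\alpha)$.

**Theorem 2 (Finite foresight).** *If $1\le L<\infty$ and $T\ge2(L+1)$, then*
$$\sup_{\mathcal P_L}\mathbb E|\widehat\eta-\eta^\pi|\le K\sqrt L\,\overline\Delta.$$
*Consequently $\widehat\eta\pm K\sqrt L\,\overline\Delta/\alpha$ is honest over $\mathcal P_L$.*

**Theorem 3 (Unlimited foresight).** *The path interval has length at most $K/\min(T,\log n)$. Its coverage probability is at least $1-Kn^{-1/16}$ throughout $\mathcal P_\infty$. Consequently, for every $L$,*
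$$\ell^*(N,T,L)\le K/\min(T,\log n).$$

**Theorem 4 (Lower bounds).**

*(i) For all $N,T$ and $1\le L<\infty$,*
$$\ell^*(N,T,L)\ge K^{-1}L^{-3}e^{-6G\sqrt L}\,\underline\Delta.$$

*(ii) Suppose $\underline C_1>0$ and $L\ge(1+\epsilon)(\log n)/\underline C_1$ for some $\epsilon>0$. There is an unconfounded model, with i.i.d. tuples $(S_t,A_t,M_t,R_t)$, under which every CI that is honest over $\mathcal P_L$ satisfies*
$$\mathbb E\,|\mathrm{CI}|\ge K_\epsilon^{-1}/\min(T,\log n).$$
*Here $K_\epsilon$ may also depend on $\epsilon$.*

Together these theorems answer the question of Section 1.

**Corollary 1 (Phase transition).** *Suppose $p_m$ depends on the action but not on the state. Let $n\to\infty$ with $L\ge1$, $T/\log n\to\infty$ and $L/\log n\to\kappa\in[0,\infty]$.*

*(i) If $\kappa<1/C_1$, then $\ell^*=n^{-\mathcal E(\kappa)+o(1)}$, where*
$$\mathcal E(\kappa)=\max_{0\le\beta\le1}\frac{\beta}{1+\beta}\,(1-\kappa C_{1+\beta})>0.$$

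*(ii) If $\kappa>1/C_1$, then $\ell^*\asymp1/\log n$.*

Four consequences are worth noting. First, any fixed foresight preserves the rate $n^{-1/2}$, even on a single trajectory. The exponent and the threshold are determined by the mediator distributions. They do not involve $\pi$ or $\gamma$.

Second, the damage saturates. Seeing the whole future is no worse, up to constants, than seeing just past the threshold.

Third, beyond the threshold, many short trajectories cannot replace long ones. For fixed $T$, the minimax length stays of order $1/T$ as $N\to\infty$.

Fourth, Shi et al. (2024, Appendix A.1) suggest checking memorylessness with the Markov test of Shi et al. (2020). No test can guard against foresight beyond the threshold. The proof of Theorem 4(ii) gives a model whose entire data set is within total variation $0.05$ of i.i.d. unconfounded data. Yet the values of the two models differ by order $1/\min(T,\log n)$.

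## 5 A Toy Example

Consider the binary mediator of Section 3.1. By symmetry and convexity, the uniform law attains (2). Hence
$$C_{1+\beta}=\frac1\beta\log\frac{(1+\vartheta)^{-\beta}+(1-\vartheta)^{-\beta}}2,\qquad C_1=-\frac12\log(1-\vartheta^2).$$
The table evaluates the asymptotic threshold at $n=10^6$.

| $\mathbb P(M_t\ne A_t)$ | 0.01 | 0.10 | 0.25 |
|---|---|---|---|
| $C_1$ | 1.614 | 0.511 | 0.144 |
| $(\log n)/C_1$ | 8.6 | 27 | 96 |

Doubling the tolerable foresight requires squaring the sample size. Adding noise to the mediator achieves the same by halving $C_1$.

## 6 Discussion

We close with the scope of the results. First, they also hold for the long-run average reward. That quantity is Lipschitz in $P$ under Assumption 1, and our lower bounds shift every mean reward by the same amount.

Second, the upper bounds treat $p_m$ as known. The constant $c_2$ from our proof is also extremely small, so the path interval establishes a rate rather than a practical procedure.

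Third, we have not determined the rate in three cases: inside the critical window $L\sim(\log n)/C_1$; below the threshold when $T<2(L+1)$; and between the two bounds when the radii (2) vary with the state. For $L=\infty$ and $\underline C_1>0$, Theorems 3 and 4 match for all $N$ and $T$, including state-dependent $p_m$.

Fourth, our model allows recording to begin after the agent has started. If many trajectories are recorded from an exogenous start with full support, their first transitions alone give the rate $N^{-1/2}$. For one long trajectory the distinction does not matter, as noted at the end of Appendix A.5.

## References

Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica* 71.

Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8.

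Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.

Breum, M. S., Rytgaard, H. C. W., Martinussen, T. and Gabriel, E. E. (2025). Nonparametric efficient estimation of the longitudinal front-door functional. arXiv:2509.19040.

Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory* 59.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Girardi, F., Oufkir, A., Regula, B., Tomamichel, M., Berta, M. and Lami, L. (2025). Umlaut information. arXiv:2503.18910.

Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Annals of Mathematical Statistics* 41.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51.

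Huber, M. (2004). Perfect sampling using bounding chains. *Annals of Applied Probability* 14.

Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Ji, K., Mishra, H. K., Mosonyi, M. and Wilde, M. M. (2024). Barycentric bounds on the error exponents of quantum hypothesis exclusion. arXiv:2407.13728.

Kausik, C., Lu, Y., Tan, K., Makar, M., Wang, Y. and Tewari, A. (2022). Offline policy evaluation and optimization under confounding. arXiv:2211.16583.

Leeper, E. M., Walker, T. B. and Yang, S.-C. S. (2013). Fiscal foresight and information flows. *Econometrica* 81.

Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y. and Chen, C. (2026). Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

Merlis, N. (2024). Reinforcement learning with lookahead information. *NeurIPS*.

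Merlis, N. (2026). Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418.

Nathanson, M. B. (1996). *Additive Number Theory: The Classical Bases*. Springer.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65.

Pearl, J. (2009). *Causality*. Cambridge University Press.

Pla, C., Richard, H., Abeille, M. and Perchet, V. (2026). Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807.

Shi, C., Wan, R., Song, R., Lu, W. and Leng, L. (2020). Does the Markov decision process fit the data: testing for the Markov property in sequential decision making. *ICML*.

Shi, C., Zhu, J., Shen, Y., Luo, S., Zhu, H. and Song, R. (2024). Off-policy confidence interval estimation with confounded Markov decision process. *Journal of the American Statistical Association* 119. arXiv:2202.10589.

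## Appendix A: Technical Lemmas and Proofs

Sections A.1–A.4 prove the upper bounds, and Sections A.5–A.6 prove the lower bounds. We write $f_1$ for the state component of $f$.

### A.1 Proof of Theorem 1

Let $\mathcal G_j=\sigma(H_j,\{U_i:i<j+L\})$. By Assumptions 1–3, the law of $H_j$ given $\mathbf U$ involves only $\{U_i:i<j+L\}$. Hence $(U_{j+L},U_{j+L+1},\dots)$ is independent of $\mathcal G_j$.

Take $j=t-L-1$. Consider the chain that starts at $S_j$, is driven by the realized confounders, and draws its mediators from $q$. Let $\kappa_i$ be its law at time $i$, given $(S_j,\mathbf U)$.

Given $(H_j,\mathbf U)$, the weights cancel the factors $p_m$ in the joint mass function of the later variables. The states are functions of the mediators, so the actions can be summed out, starting with the last. This gives
$$\mathbb E\{W_tF_t(s,m,y)\mid H_j,\mathbf U\}=\sum_{x,m'}\kappa_{t-1}(x)\,q(m'|x)\,\mathbb I\{f_1(x,m',U_{t-1})=s\}\,\mathbb I\{f(s,m,U_t)=y\}.$$
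Here $\kappa_{t-1}$ is $\mathcal G_j$-measurable, while $U_{t-1}$ and $U_t$ are independent of each other and of $\mathcal G_j$. Therefore
$$\mathbb E\{W_tF_t(s,m,y)\mid\mathcal G_{t-L-1}\}=\mu_t(s)P(y|m,s),\tag{4}$$
where $\mu_t(s)\ge c_0$ does not depend on $y$. Taking expectations and normalizing proves the theorem. ∎

### A.2 Proof of Theorem 2

The case $\beta=0$ is trivial, since then $\overline\Delta=1$. Let $\beta>0$. Conditioning one step at a time and using (2), we get
$$\mathbb EW_t^{1+\beta}\le\exp\{\beta(L+1)\overline C_{1+\beta}\}=\tau^{1+\beta}/n.$$
Fix $(s,m,y)$ and put $F_t^\tau=\min(W_t,\tau)F_t$. Since $0\le F_t\le e^G$,
$$\mathbb E|W_tF_t-F_t^\tau|\le e^G\tau/n,\qquad\mathbb E(F_t^\tau)^2\le e^{2G}\tau^2/n.$$

The variable $F_t^\tau-\mathbb E(F_t^\tau|\mathcal G_{t-L-1})$ is $\mathcal G_{t+1}$-measurable. Two such variables are therefore uncorrelated if they are at least $L+2$ steps apart, or belong to different trajectories. At least $n/2$ of them are averaged, so the average has second moment at most $2(2L+3)e^{2G}\tau^2/n^2$.

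Let $\bar\mu(s)\ge c_0$ be the corresponding average of the $\mu_t(s)$. Using (4) and $\tau/n\le e^G\overline\Delta$, we obtain
$$\mathbb E|\widehat F(s,m,y)-\bar\mu(s)P(y|m,s)|\le K\sqrt L\,\overline\Delta.$$
For each $(s,m)$, normalization gives $\|\widehat P-P\|_1\le2\|\widehat F-\bar\mu P\|_1/\bar\mu$. The risk bound now follows from (1), and honesty follows from Markov's inequality. ∎

### A.3 A Limit on Steering

Put $\varepsilon=|\mathcal M|e^{-G}/2\le1/2$. Then $p_m=\varepsilon/|\mathcal M|+(1-\varepsilon)p_m'$ for a conditional mass function $p'_m$. We may therefore generate the mediators as follows, without changing the joint law of the confounders and the data.

Independently of everything else, each step is declared *forced* with probability $\varepsilon$ and *free* otherwise, and a uniformly random function $\chi_t:\mathcal S\to\mathcal M$ is drawn. At a forced step, $M_t=\chi_t(S_t)$. At a free step, $M_t\sim p'_m(\cdot|A_t,S_t)$.

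Define the i.i.d. set-valued maps
$$B_t(x)=\begin{cases}\{f_1(x,\chi_t(x),U_t)\}&\text{if step }t\text{ is forced},\\ \{f_1(x,m,U_t):m\in\mathcal M\}&\text{if step }t\text{ is free}.\end{cases}$$
Let $B_{u:t}$ be the result of applying $B_u,\dots,B_{t-1}$ in turn, with $B_{u:u}(x)=\{x\}$. Whatever the agent does, $S_t\in B_{u:t}(S_u)$. This is a bounding chain in the sense of Huber (2004). We call a map *single-valued* if all its values are singletons.

**Lemma 1.** *There is $c_3>0$, depending only on $(d,|\mathcal M|,\varepsilon)$, such that*
$$\mathbb P(B_{0:j}\text{ is single-valued})\ge c_3\quad\text{for all }j\ge0.$$

The bound is uniform over $f$ and the law of $U_t$. It is in the spirit of the finite-memory bound of Hellman and Cover (1970), but it applies to a controller who knows the future.

*Proof.* We use the Markov chain tree theorem (Anantharam and Tsoucas, 1989). It states that the stationary probability of a state in a finite irreducible chain is proportional to a sum over the spanning trees directed towards that state. Each tree contributes the product of its transition probabilities.

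This yields the following comparison (cf. O'Cinneide, 1993). Let $J$ be an independent time with $\mathbb P(J=j)=(1-\lambda)\lambda^j$, where $0\le\lambda<1$. Suppose two chains on $v$ states have the same starting point, and their transition matrices satisfy $a^{-1}\mathbf Q\le\mathbf Q'\le a\mathbf Q$ entrywise. Then
$$\text{their laws at time }J\text{ agree up to a factor }a^{2v}.\tag{5}$$
Indeed, the law at time $J$ is stationary for the chain that restarts with probability $1-\lambda$ at each step. The two restarted chains are irreducible on the same set of reachable states. Their tree weights agree up to a factor $a^{v}$.

The proof has three parts. Write $\mathbb P_\theta$ for the law under which steps are free with probability $\theta$.

**Part 1.** We first take $\theta$ small. Consider the chain on subsets of $\mathcal S$ with the update
$$D\mapsto\{x:B_t(x)\subset D\}.$$
Its transition matrix is $\mathbf Q_\theta=(1-\theta)\mathbf Q_0+\theta\mathbf Q_1$.

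Given $D$ and $U_t$, choose $\chi$ so that $f_1(x,\chi(x),U_t)\notin D$ for every $x$ for which this is possible. The forced update with this $\chi$ equals the free update. Since this $\chi$ has probability $|\mathcal M|^{-d}$, we have $\mathbf Q_1\le|\mathcal M|^d\mathbf Q_0$. Thus
$$(1-\theta)\mathbf Q_0\le\mathbf Q_\theta\le(1+\theta|\mathcal M|^d)\mathbf Q_0.$$

Because the maps are i.i.d., the chain started at $\{s\}$ has, after $j$ steps, the law of $\{x:B_{0:j}(x)=\{s\}\}$. By (5), there is $\theta_0\in(0,1)$, depending only on $(d,|\mathcal M|)$, such that for all $x$, $s$ and $\lambda$,
$$\mathbb P_{\theta_0}(B_{0:J}(x)=\{s\})\ge\Big(1-\frac1{2d}\Big)\mathbb P_0(B_{0:J}(x)=\{s\}).$$
The probabilities on the right sum to one over $s$. A union bound over $x$ now shows that $B_{0:J}$ is single-valued with $\mathbb P_{\theta_0}$-probability at least $1/2$.

**Part 2.** We next pass to the true value $\theta=1-\varepsilon$. The sequence $(B_{0:j})_j$ is itself a Markov chain on at most $2^{d^2}$ states. Its transition matrix is a mixture of two fixed matrices with weights $1-\theta$ and $\theta$. The matrices for $\theta_0$ and $1-\varepsilon$ therefore agree up to a constant factor.

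Let $u_j$ be the probability in the lemma. By (5) and Part 1, there is $c\in(0,1)$, depending only on $(d,|\mathcal M|,\varepsilon)$, such that
$$\sum_{j\ge0}(1-\lambda)\lambda^ju_j\ge c\quad\text{for all }\lambda\in[0,1).$$

**Part 3.** Finally, we pass to fixed times. For an integer $i\ge1$, take $1-\lambda=\min\{1,\log(2/c)/i\}$. Then $\lambda^i\le c/2$, so $\sum_{j<i}u_j\ge ci/\{2\log(2/c)\}$. Since $u_0=1$ and $u_1\ge\varepsilon$, there is a constant $c'>0$ with $\sum_{j=1}^iu_j\ge c'i$ for every $i$.

The set $\{j\ge1:u_j\ge c'/2\}$ thus contains at least a fraction $c'/2$ of every initial segment $\{1,\dots,i\}$. Schnirelmann's theorem (Nathanson, 1996, Chapter 7) states that every positive integer is then a sum of at most $h$ elements of this set, where $h$ depends only on $c'$.

A composition of single-valued maps is single-valued, so $u_{i+j}\ge u_iu_j$. Hence $u_j\ge(c'/2)^h$ for all $j$. ∎

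### A.4 Proof of Theorem 3

If $k=0$, then $\min(T,\log n)\le K$ and the claims are trivial. Let $k\ge3$ and set $c_2=c_3\varepsilon c_0/8$. Part 1 bounds the path frequencies, Part 2 deduces coverage, and Part 3 bounds the length.

**Part 1.** We show that, for every $\omega$,
$$2c_2P(\omega)-e(\omega)\le\widehat p(\omega)\le P(\omega)+e(\omega),\qquad\mathbb E\,e(\omega)\le K\sqrt k\,e^{Gk}n^{-1/8},\tag{6}$$
for some random variable $e(\omega)\ge0$.

Let $I_t=\prod_{j<k}\mathbb I\{f(s_j,m_j,U_{t+j})=y_j\}$. As in Section A.1,
$$\bar X_t:=\mathbb E\{X_t(\omega)\mid H_t,\mathbf U\}=\mathbb I(S_t=s_0)\,I_t.$$
The differences $X_t-\bar X_t$ are bounded by $e^{Gk}$ and are uncorrelated at lags of $k$ or more. Replacing $X_t$ by $\bar X_t$ therefore changes $\widehat p(\omega)$ by at most $2e^{Gk}\sqrt{k/n}$ in $L_2$-norm.

The average of the $I_t$ has mean $P(\omega)$ and standard deviation at most $2\sqrt{k/n}$. Since $\bar X_t\le I_t$, the upper bound in (6) follows.

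For the lower bound, take $u<t$ and define
$$J_{u,t}=\mathbb I(B_{u:t-1}\text{ is single-valued}),\qquad\Theta_{u,t}(x)=J_{u,t}\,\mathbb I(B_{u:t}(x)=\{s_0\})\,I_t.$$
Then $\bar X_t\ge\Theta_{u,t}(S_u)$. Let $\mathcal B_t$ be generated by the confounders, the forced or free labels, and the functions $\chi_i$, at times before $t-1$. From any fixed state, step $t-1$ is forced and leads to $s_0$ with probability at least $\varepsilon c_0$. Hence, for fixed $x$,
$$\mathbb E\{\Theta_{u,t}(x)\mid\mathcal B_t\}\ge\varepsilon c_0P(\omega)J_{u,t}.\tag{7}$$

*Suppose $N\ge\sqrt n$.* Take $u=-t_0$, so that $S_u$ is independent of all the variables defining $\Theta_{u,t}$. By (7) and Lemma 1, $\mathbb E\bar X_t\ge8c_2P(\omega)$. The trajectories are independent, so the average of the $\bar X_t$ has standard deviation at most $n^{-1/4}$. This gives (6).

*Suppose instead that $T>\sqrt n$.* Let $b=\lfloor\sqrt{T-k}\rfloor$. In each trajectory, consider the $b$ blocks $\{u<t\le u+b\}$ with $u=0,b,\dots,(b-1)b$.

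For fixed $u$ and $x$, the variables $\Theta_{u,t}(x)-\mathbb E\{\Theta_{u,t}(x)|\mathcal B_t\}$ are bounded by one and uncorrelated at lags above $k$. Their sum over the block has $L_2$-norm at most $\sqrt{3kb}$. The maximum over $x$ of its absolute value has mean at most $d\sqrt{3kb}$. This maximum covers the confounded choice $x=S_u$.

The block sums of $J_{u,t}$ are independent and lie in $[0,b]$. By Lemma 1, each has mean at least $c_3b$. Combining these facts with (7),
$$\sum_{t=1}^{T-k}\bar X_t\ge8c_2P(\omega)b^2-e',\qquad e'\ge0,\quad\mathbb Ee'\le K\sqrt k\,b^{3/2}.$$
Now divide by $T-k\in[b^2,4b^2]$ and average over trajectories. Since $b^{-1/2}\le Kn^{-1/8}$, we again obtain (6).

**Part 2.** There are $d(2d|\mathcal M|)^k$ paths, and each has $P(\omega)\ge c_0^k$. If $e(\omega)\le c_2c_0^k$ for all of them, then $P\in\widehat{\mathcal K}$. By Markov's inequality, this fails with probability at most
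$$K\,(4d|\mathcal M|e^G/c_0)^k\,n^{-1/8}.$$
With $c_1=1/\{16\log(4d|\mathcal M|e^G/c_0)\}$, the bound is at most $Kn^{-1/16}$.

**Part 3.** Let $P',P''\in\widehat{\mathcal K}$. For a transition $e=(s,m,y)$, put $\psi(e)=\log\{P''(y|m,s)/P'(y|m,s)\}$. The sum of $\psi$ along any path of length $k$ is at most $\log(2/c_2)$ in absolute value. A closed path of length three can be repeated $k/3$ times. The sum along it is therefore at most $\zeta=3\log(2/c_2)/k$ in absolute value.

Fix a state $o$. For each $s$, fix one transition from $o$ to $s$ and one from $s$ to $o$. Let $g(s)$ and $g'(s)$ be their $\psi$-values. Every transition $e$ from $s$ to $s'$ satisfies
$$|g(s)+\psi(e)+g'(s')|\le\zeta.$$
A loop has $|\psi|\le\zeta/3$, so $|g(s)+g'(s)|\le4\zeta/3$ for all $s$. It follows that
$$|\psi(e)-g(s')+g(s)|\le3\zeta.$$

Choose $s$ to minimize $g$. Jensen's inequality gives $\sum_yP'(y|m,s)\psi(s,m,y)\le0$, and hence $c_0(\max g-\min g)\le3\zeta$. Thus $|P''-P'|\le|\psi|\le K/k$ at every transition. By (1), the interval has length at most $K/k\le K/\min(T,\log n)$.

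Finally, the path interval is honest once $Kn^{-1/16}\le\alpha$. For the remaining, bounded, values of $n$, the whole range of values gives the stated bound on $\ell^*$. ∎

### A.5 Concealing a Bias

The idea of the lower bound is as follows. The agent occasionally uses one mediator to route the state towards a reward that it knows to be good. The analyst cannot see which mediator mattered. To the analyst, the bias of $R_t$ is then a sum of $L$ small terms, one for each recent step.

The agent manages these terms like a gambler who aims to win exactly $\delta$. If it nearly always succeeds, the bias looks like a shift of $\delta$ in the mean reward. The lemma below reduces the lower bound to this gambling problem.

Let $1\le L<\infty$, $L'=\min(L,T)$ and $c_*=1/(256|\mathcal M|)$. Start the process at time $-L$. Let $\bar A_j$ denote the action, together with a private coin if the agent uses one.

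A *baseline* is a rule $\bar A_j\sim\lambda_j$ that depends only on $S_j$ and on the earlier triples $(S_i,\bar A_i,M_i)$. Let $\mathbb P_*$ be the law under which the agent follows the baseline, the initial state is uniform, and each $Y_j$ is uniform and independent of all that precedes it. Let $\mathcal F_j$ be generated by $H_j$ and the earlier coins.

**Lemma 2.** *Let $0<\delta\le c_*/L'$. Suppose that for each $0\le t<T$ there are functions $h_{t,j}$ of $(S_i,\bar A_i,M_i)_{t-L\le i<j}$, for $t-L\le j\le t$, with $h_{t,t-L}=\delta$ and the following properties.*

*(a) For every history up to $S_j$ and every fixed value of $M_j$, the average of $h_{t,j+1}$ over $\bar A_j\sim\lambda_j$ equals $h_{t,j}$.*

*(b) $|h_{t,j+1}-h_{t,j}|\le c_*/(LL')$.*

*(c) $\mathbb E_*(h_{t,t}^2\mid\mathcal F_{t-L})\le c_*/n$.*

*Let $\mathbb P_0$ be the model in which the agent follows the baseline, the states are i.i.d. uniform, and the rewards are independent of these and i.i.d. with mean $\delta$. Then there is a model $\mathbb P_1\in\mathcal P_L$ with value zero whose recorded data are within total variation $0.05$ of those under $\mathbb P_0$. Consequently, every honest CI has $\mathbb E_0|\mathrm{CI}|\ge0.45\,\delta/(1-\gamma)$.*

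Here $h_{t,j}$ is the amount that the gambler still has to win at time $j$.

*Proof.* Part 1 builds $\mathbb P_1$, Part 2 computes its likelihood, and Part 3 bounds its distance from $\mathbb P_0$.

**Part 1.** Identify $\mathcal S$ with $\mathbb Z_d$. Let $U_t=(O_t,\sigma_t,\varphi_t,\xi_t)$ have the following independent components.

- $O_t$ equals *write* with probability $1/(4L)$, *read* with probability $1/(4L')$, and *idle* otherwise.
- $\sigma_t$ is uniform on $\mathbb Z_d$.
- $\varphi_t:\mathcal M\to\{0,1\}$ and $\xi_t:\mathbb Z_d\to\{\pm1\}$ are uniformly random functions.

The dynamics are
$$S_{t+1}=\begin{cases}\sigma_t+\varphi_t(M_t)&O_t=\text{write},\\ \sigma_t+S_t&\text{otherwise},\end{cases}\qquad R_t=\begin{cases}\xi_t(S_t)&O_t=\text{read},\\ \xi_t(0)&\text{otherwise}.\end{cases}$$
For each value of $O_t$, the outcome $f(s,m,U_t)$ is uniform. So $P\equiv1/(2d)$, the value is zero, and the baseline agent generates $\mathbb P_*$ in this environment.

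For $0\le t<T$ and $t-L\le j<t$, let $E_{j,t}$ be the event that

- $j$ is a write and $t$ is a read;
- no time strictly between them is a write;
- no nonnegative time strictly between them is a read.

By independence and a union bound, $w_{j,t}:=\mathbb P(E_{j,t})\ge1/(32LL')$.

Events whose intervals $[j,t]$ are pairwise disjoint are independent. Two distinct events with intersecting intervals are incompatible. Indeed, if $j\le j'\le t$ and both $E_{j,t}$ and $E_{j',t'}$ hold, the condition on writes forces $j'=j$. The condition on reads then forces $t'=t$.

Let $b_{j,t}(\bar a,m)$ be the value of $h_{t,j}-h_{t,j+1}$ when $(\bar A_j,M_j)=(\bar a,m)$. With $x=\sigma_j+\dots+\sigma_{t-1}$, define
$$\Pi_{j,t}=\prod_{\max(j,0)\le i<t}(1+\delta R_i),\qquad\zeta_{j,t}(m)=\xi_t(x+\varphi_j(m))-\xi_t(x+1-\varphi_j(m)).$$
On $E_{j,t}$ we have $S_t=x+\varphi_j(M_j)$, and each reward in $\Pi_{j,t}$ equals $\xi_i(0)$. An agent with foresight $L$ therefore knows at time $j$ whether $E_{j,t}$ holds. If it does, the agent also knows $\Pi_{j,t}$ and $\zeta_{j,t}$.

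Under $\mathbb P_1$, the agent follows the baseline at time $j$ unless some $E_{j,t}$ holds. In that case it draws $\bar A_j$ from
$$\lambda_j(\bar a)\Big\{1+\frac{\Pi_{j,t}}{w_{j,t}}\sum_m\zeta_{j,t}(m)\,b_{j,t}(\bar a,m)\Big\}.\tag{8}$$
By (a), these numbers sum to one. Also $\Pi_{j,t}\le(1+\delta)^{L'}\le2$. By (b), the perturbation inside the braces is then at most $128|\mathcal M|c_*=1/2$ in absolute value. So (8) is a mass function and $\mathbb P_1\in\mathcal P_L$.

**Part 2.** Consider one trajectory. Reveal the private coins and the times $-L,\dots,-1$ to the analyst, which can only increase the total variation. On the joint space of confounders and data, the density of $\mathbb P_1$ with respect to $\mathbb P_*$ is the product of the braces in (8), over the events $E_{j,t}$ that hold.

Under $\mathbb P_*$ and given the data, the $U_t$ are independent, each conditioned on $f(S_t,M_t,U_t)=Y_t$. The $O_t$ keep their original law, since the outcome is uniform for each value of $O_t$. Condition further on all the $O_t$, and suppose $E_{j,t}$ holds.

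- For $m\ne M_j$, the bit $\varphi_j(m)$ remains fair and independent of everything else. Flipping it changes the sign of $\zeta_{j,t}(m)$, which thus has mean zero.
- For $m=M_j$, the first term of $\zeta_{j,t}(m)$ is $R_t$. The second is the value of $\xi_t$ at a state other than $S_t$, which has mean zero.

The events that hold involve disjoint sets of times. The conditional mean of the density, given the data and the $O_t$, is therefore
$$\prod_{j,t}\big\{1+\mathbb I(E_{j,t})\,w_{j,t}^{-1}\,\Pi_{j,t}R_tb_{j,t}\big\},$$
where $b_{j,t}=b_{j,t}(\bar A_j,M_j)$.

Expand this product and average over the $O_t$. Only families of disjoint intervals survive, and for these the factors $w_{j,t}$ cancel. Splitting each family at its last interval, we find that the likelihood ratio of the data is $Z_T$, where $Z_t=1$ for $t\le0$ and
$$Z_{t+1}=Z_t+R_t\sum_{j=t-L}^{t-1}b_{j,t}\,\Pi_{j,t}\,Z_j.\tag{9}$$

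**Part 3.** Let $\mathbb P_0'$ have density $\Pi_{0,T}$ with respect to $\mathbb P_*$. It differs from $\mathbb P_0$ only in the rewards before time zero, so the two give the same law to the recorded data. The baseline ignores rewards, so (c) also holds under $\mathbb P'_0$.

Put $z_t=Z_t/\Pi_{0,t}$, with $z_t=1$ for $t\le0$. Then $z_T$ is the likelihood ratio of $\mathbb P_1$ to $\mathbb P'_0$. Equation (9) becomes
$$(1+\delta R_t)z_{t+1}=z_t+R_t\sum_jb_{j,t}z_j.$$
Since $\sum_jb_{j,t}=\delta-h_{t,t}$, this rearranges to
$$z_{t+1}-z_t=\frac{R_t}{1+\delta R_t}\Big\{-h_{t,t}z_{t-L}+\sum_jb_{j,t}(z_j-z_{t-L})-\delta(z_t-z_{t-L})\Big\}.$$
The term in braces is $\mathcal F_t$-measurable. Under $\mathbb P'_0$, the first factor is independent of $\mathcal F_t$. It has mean zero and second moment $1/(1-\delta^2)\le2$. Thus $z_t$ is a martingale.

Let $V_t=\mathbb E'_0z_t^2$. This is nondecreasing, and $\mathbb E_0'(z_j-z_{t-L})^2\le V_t-V_{t-L}$ for $t-L\le j\le t$. By (b), (c) and Minkowski's inequality,
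$$V_{t+1}-V_t\le2\Big\{\sqrt{\frac{c_*V_T}{n}}+\frac{2c_*}{L'}\sqrt{V_t-V_{t-L}}\Big\}^2\le\frac{4c_*V_T}n+\frac{16c_*^2}{L'^2}(V_t-V_{t-L}).$$
Sum over $0\le t<T$. Each increment of $V$ appears in at most $L'$ of the differences $V_t-V_{t-L}$, so
$$V_T-1\le4c_*V_T/N+16c_*^2(V_T-1).$$
As $c_*\le1/512$, it follows that $V_T\le1+5c_*/N$.

The $\chi^2$-divergence for $N$ trajectories is $V_T^N-1\le e^{5c_*}-1<0.01$, so the total variation is at most $0.05$. The two models have values $0$ and $\delta/(1-\gamma)$, and both kernels are at least $1/(4d)\ge c_0$. Under $\mathbb P_0$, an honest CI contains both values with probability at least $1-2\alpha-0.05\ge0.45$. ∎

If $N=1$ and $T\ge L$, the times before zero may be recorded as well. The distance between $\mathbb P_0$ and $\mathbb P_0'$ is then at most $\frac12\{(1+\delta^2)^L-1\}^{1/2}\le c_*$, which changes only the constants.

### A.6 Proof of Theorem 4

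We need a dual description of the radius (2). The closed forms used in its proof are identities of Sibson's type; see Girardi et al. (2025).

**Lemma 3.** *For each $s$ and $\beta\in[0,1]$, we have $0\le C_{1+\beta}(s)\le G$. There are mass functions $\lambda^\beta(\cdot|s)$ on $\mathcal A$ and $q^\beta(\cdot|s)$ on $\mathcal M$ such that $\rho_\beta(m,a,s)=q^\beta(m|s)/p_m(m|a,s)$ satisfies $|\log\rho_\beta|\le G$ and, for every $m$,*
$$\sum_a\lambda^\beta(a|s)\,\rho_\beta(m,a,s)^\beta=e^{\beta C_{1+\beta}(s)}\quad(\beta>0),\qquad\sum_a\lambda^0(a|s)\log\rho_0(m,a,s)=C_1(s).\tag{10}$$

*Proof.* Fix $s$ and write $p_a=p_m(\cdot|a,s)$. The functions $\exp\{\beta D_{1+\beta}(q\|p_a)\}$ for $\beta>0$, and $D_1(q\|p_a)$, are continuous and convex in $q$. By the minimax theorem, the maximum over $a$ can be replaced by an average under a least favorable law $\lambda$.

Define
$$w(m)=\Big\{\sum_a\lambda(a)p_a(m)^{-\beta}\Big\}^{-1/\beta}\quad(\beta>0),\qquad w(m)=\prod_ap_a(m)^{\lambda(a)}\quad(\beta=0),$$
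and let $Z=\sum_mw(m)$. The averaged objective equals $Z^{-\beta}\exp\{\beta D_{1+\beta}(q\|w/Z)\}$ in the first case, and $D_1(q\|w/Z)-\log Z$ in the second. It is minimized by $q=w/Z$. Hence $C_{1+\beta}(s)=-\log Z$, and (10) follows by substitution.

The power mean $w(m)$ lies between $e^{-G}$ and $\sum_a\lambda(a)p_a(m)$. So $e^{-G}\le Z\le1$ and $q\ge e^{-G}$, which gives the stated bounds. ∎

We now verify the conditions of Lemma 2. Parts 1 and 2 prove assertion (i), and Part 3 proves assertion (ii).

**Part 1.** Write $n=e^{Lr}$, $\underline\Delta=e^{-Lu}$ and $v=2u-r$. The definition of $\underline\Delta$ gives $u\ge0$, $-\underline C_2\le v\le0$, and
$$-\beta\underline C_{1+\beta}\le(1-\beta)u+\beta v\quad\text{for all }\beta\in[0,1].\tag{11}$$

The least favorable law in Lemma 3 varies with $\beta$, so we let the agent adjust $\beta$ as it goes. This is Blackwell's (1956) approachability argument with an exponential potential (Cesa-Bianchi and Lugosi, 2006).

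A *run* is a sequence of steps $i=0,1,\dots$, numbered from its beginning. At step $i$, the agent computes $\beta_i\in(0,1]$ from the earlier steps of the run and draws $A_i\sim\lambda^{\beta_i}(\cdot|S_i)$. Write $\varrho_i=\rho_{\beta_i}(M_i,A_i,S_i)$ and define
$$\Lambda_j=\prod_{i<j}\big\{\varrho_i\,e^{-C_{1+\beta_i}(S_i)}\big\}^{\beta_i},\qquad W'_j=\prod_{i<j}\varrho_i,$$
$$x_j=\log\Lambda_j-ju,\qquad x'_j=\log(\Lambda_j/W'_j)-jv.$$
For every outcome of step $j$, (11) gives
$$(1-\beta_j)(x_{j+1}-x_j)+\beta_j(x'_{j+1}-x'_j)=-\beta_jC_{1+\beta_j}(S_j)-(1-\beta_j)u-\beta_jv\le0.\tag{12}$$

If $u>G$, take $\beta_j\equiv1$. Then both $x_j$ and $x'_j$ are nonincreasing.

If $u\le G$, their increments are at most $3G$ in absolute value. Put $\theta=1/(3G\sqrt L)$ and $\Psi_j=e^{\theta x_j}+e^{\theta x'_j}$, and take $\beta_j=e^{\theta x'_j}/\Psi_j$. By (12) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$, we have $\Psi_{j+1}\le(1+1/L)\Psi_j$. Hence $\Psi_j\le2e$ for $j\le L$.

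In both cases, $x_j,x'_j\le6G\sqrt L$ for $j\le L$. With $\Upsilon=e^{6G\sqrt L}$, every path thus satisfies
$$\max_{j\le L}\Lambda_j\le\frac{\Upsilon}{\underline\Delta},\qquad\frac{\Lambda_L}{W'_L}\le\frac{\Upsilon}{n\underline\Delta^2}.\tag{13}$$

**Part 2.** Define the baseline as follows. At each time, the agent tosses a private coin with heads probability $1/(2L)$. It begins a new run on heads, and also at time $-L$. It then plays the next step of the current run.

Fix $t$. Consider the event that the first $j$ coins from time $t-L$ are one head followed only by tails. Let $\Gamma_j$ be its indicator divided by its probability, with $\Gamma_0=1$. Then $\Gamma_j\le4L$ for $j\le L$. Set
$$\delta=\frac{c_*\underline\Delta}{4L^3\Upsilon},\qquad h_{t,t-L+j}=\delta\,\Gamma_j\Lambda_j,$$
where $\Lambda_j$ refers to a run begun at time $t-L$. Since $\underline\Delta\le1$, we have $\delta\le c_*/L'$.

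Condition (a) follows from (10), by averaging first over the action and then over the coin. By (13), $0\le h_{t,j}\le c_*/L^2$, which gives (b).

For (c), note that (10) implies
$$\sum_{a,m}\lambda^\beta(a|s)\,p_m(m|a,s)\,\rho_\beta(m,a,s)^{1+\beta}e^{-\beta C_{1+\beta}(s)}=\sum_mq^\beta(m|s)=1.$$
So $\Gamma_j\Lambda_jW'_j$ is a $\mathbb P_*$-martingale that starts at one. By (13),
$$\mathbb E_*(h_{t,t}^2|\mathcal F_{t-L})\le\delta^2\,\frac{4L\Upsilon}{n\underline\Delta^2}\,\mathbb E_*(\Gamma_L\Lambda_LW'_L|\mathcal F_{t-L})\le\frac{c_*}n.$$
Lemma 2 now gives assertion (i).

**Part 3.** The classes $\mathcal P_L$ increase with $L$, so we may assume $L=\lceil(1+\epsilon)(\log n)/\underline C_1\rceil$. Take the baseline $A_j\sim\lambda^0(\cdot|S_j)$, with no coins. Under $\mathbb P_0$, the tuples $(S_t,A_t,M_t,R_t)$ are then i.i.d. and unconfounded.

Let $g(m,a,s)=C_1(s)-\log\rho_0(m,a,s)$. It varies by at most $G$ as $a$ varies. By (10) and the definition of $\rho_0$,
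$$\sum_a\lambda^0(a|s)g(m,a,s)=0,\qquad\sum_mp_m(m|a,s)e^{-g(m,a,s)}=e^{-C_1(s)}.\tag{14}$$

Put $x^*=L\underline C_1-\log n\in(0,LG]$. Define, backwards in $j$,
$$v_L(x)=(x^*-x)_+,\qquad v_j(x)=\min_{m,s}\sum_a\lambda^0(a|s)\,v_{j+1}\big(x+g(m,a,s)\big).$$
By induction and (14), each $v_j$ is nonnegative, 1-Lipschitz, and at least $x^*-x$. Set
$$\delta=\frac{c_*x^*}{GLL'}\le\frac{c_*}{L'},\qquad\theta_0=\frac{\delta}{v_0(0)}\le\frac{c_*}{GLL'}.$$

Fix $t$ and number the steps from $t-L$ as $0,\dots,L-1$. Define
$$x_j=\sum_{i<j}g(M_i,A_i,S_i),\qquad\bar v_j=\sum_a\lambda^0(a|S_j)\,v_{j+1}\big(x_j+g(M_j,a,S_j)\big).$$
Then $\bar v_j\ge v_j(x_j)$. With the convention $0/0=0$, put
$$\theta_{j+1}=\theta_j\,v_j(x_j)/\bar v_j\le\theta_j,\qquad h_{t,t-L+j}=\theta_jv_j(x_j).$$

The increment of $h$ at step $j$ equals $\theta_{j+1}\{v_{j+1}(x_{j+1})-\bar v_j\}$. For fixed $M_j$, neither $\theta_{j+1}$ nor $\bar v_j$ depends on $A_j$, so (a) holds. The increment is at most $\theta_0G$ in absolute value, so (b) holds.

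Using $z_+^2\le e^z$ and (14),
$$\mathbb E_*(h_{t,t}^2|\mathcal F_{t-L})\le\theta_0^2\,\mathbb E_*(e^{x^*-x_L}|\mathcal F_{t-L})\le\theta_0^2\,e^{x^*-L\underline C_1}=\theta_0^2/n.$$
Since $G\ge\log2$, we have $\theta_0^2\le c_*$, and (c) holds.

Finally, $x^*\ge L\underline C_1\epsilon/(1+\epsilon)$ and $L'\le K_\epsilon\min(T,\log n)$. Hence $\delta\ge K_\epsilon^{-1}/\min(T,\log n)$, and Lemma 2 gives assertion (ii). ∎

### A.7 Proof of Corollary 1

The laws $p_m(\cdot|a)$ are not all equal, so $C_1>0$. Assertion (ii) follows from Theorems 3 and 4(ii).

For assertion (i), we have $L=O(\log n)$. So $T\ge2(L+1)$ eventually, and $L^3e^{6G\sqrt L}=n^{o(1)}$. Moreover $\overline\Delta=\underline\Delta=n^{-\mathcal E(L/\log n)}$, and $\mathcal E$ is Lipschitz because $C_{1+\beta}\le G$. Theorems 2 and 4(i) now give the rate.

It remains to show that $\mathcal E(\kappa)>0$. Let $q$ attain $C_1$. Then
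$$C_{1+\beta}\le\max_aD_{1+\beta}\{q\,\|\,p_m(\cdot|a)\}\to C_1\quad\text{as }\beta\downarrow0.$$
Hence $\kappa C_{1+\beta}<1$ for some $\beta>0$. ∎
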